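\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\begin{center}
\Large\bf On the sample size needed to estimate dimension values under Gaussian noise
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the estimation of the dimension of a distribution on $\R^d$ from a sample blurred by isotropic Gaussian noise of known variance $\sigma^2$. The distribution is assumed to be standard, with mass at least $1/N$ in the balls of radius $r_0$ centred on its support. Below that radius, the mass of balls follows a power law of bounded exponent, up to constant factors and outside a set of small fixed probability. We show that the logarithm of the required sample size has the order
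$$\log(Nd)+(\sigma/r_0)^2\min\{d,\log N\}^2 .$$
The upper bound holds for all $d$, $N$, $r_0$ and $\sigma$. The lower bound is proved for $d\ge2$, large $N$ and $\sigma/r_0$ below a small power of $N$; its term $\log d$ needs $d\le N$ or $\sigma/r_0\ge d^{-1/5}$. It applies equally to the Minkowski, correlation and pointwise dimensions. If no exceptional set is allowed, the lower bound loses at most a squared logarithmic factor, and still identifies the noise level up to which polynomially many observations suffice. Past the critical sample size, and for $\sigma\ge r_0/n$, the minimax error is of order $1/\log(r_0\sqrt{\log n}/\sigma)$. The main tool is a deconvolution inequality whose constants do not depend on the ambient dimension.
\end{abstract}

\section{Introduction}

Suppose that $X_1,\ldots,X_n$ are independent, with a common distribution $P$ whose support $S\subset\R^d$ is compact, and that we only observe
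\begin{equation}\label{model}
Y_i=X_i+\sigma Z_i,\qquad i=1,\ldots,n,
\end{equation}
where the $Z_i$ are standard normal vectors, independent of each other and of the $X_i$. We want to know how large $n$ must be before the dimension of $P$ can be recovered.

For $\sigma=0$, \citet{ccp24} prove the consistency of natural estimators of the Minkowski, correlation and pointwise dimensions. Their last experiment concerns model \eqref{model}: the estimates are reasonable for small $\sigma$ and move towards $d$ as $\sigma$ grows. This is to be expected, since the $Y_i$ have a smooth positive density. The question remains of how much noise could be tolerated by the best possible procedure.

\medskip
\noindent\textit{On noise and the Manifold Hypothesis}

The Manifold Hypothesis only claims that the data are close to a set of low dimension, so noise is part of the problem. It is also a recognized obstacle; see \citet{smi92} for an early treatment and \citet{ong26} for a recent discussion. Minimax results for noiseless samples on manifolds can be found in \citet{kim19}. The work closest to ours falls into three groups.

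\begin{itemize}
\item[] Deconvolution in a fixed model. \citet{kol00} constructs deconvolution estimators of the entropy dimension of $S$, even for normal errors of unknown covariance. He obtains exponentially small error probabilities when the dimension has finitely many possible values, and shows that the rates are very slow otherwise. Logarithmic rates for recovering $S$ or $P$ are given by \citet{gen12} and \citet{ded13}. In these results $d$, $\sigma$ and the geometric constants stay fixed as $n\to\infty$.

\item[] Noisy manifolds in high dimension. \citet{lit17} analyse local covariance methods when the noise is small compared with the scale set by the curvature. \citet{fef23} allow for large noise, under an additional exposedness condition on the manifold. Both provide sufficient sample sizes.

\item[] Finite Gaussian mixtures. For $N$ spherical components in high dimension, \citet{reg17} show that a separation of order $\sigma\sqrt{\log N}$ is necessary and sufficient to learn the centres from polynomially many observations. \citet{qia22} find the scale $\sigma d/\sqrt{\log N}$ in low dimension. Both scales will reappear below. Moment methods for a fixed number of components are developed in \citet{wu20} and \citet{dos23}.
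\end{itemize}

\noindent\textit{The results}

Our model is given in Definition \ref{def:class}. There, $r_0$ is the radius below which the dimension is visible, and $N$ is roughly the number of balls of that radius needed to cover $S$. The dimension is at most a fixed number $m$. We prove that the sample size $n^*$ needed for a prescribed accuracy satisfies
\begin{equation}\label{main}
\log n^*\asymp \log(Nd)+\Lambda,\qquad \Lambda=\frac{\sigma^2}{r_0^2}\,\min\{d,\log N\}^2,
\end{equation}
with constants free of $d$, $N$, $r_0$ and $\sigma$. This is Theorem \ref{th:main}. The lower bound in \eqref{main} assumes that $d\ge2$, that $N$ is large, that $\sigma\le r_0N^c$, and that either $d\le N$ or $\sigma\ge r_0d^{-1/5}$. It also assumes that the model tolerates a large enough constant factor in the power law and an exceptional set of small positive probability. Without exceptional set we lose at most a factor $\log^2(e+\Lambda/\log N)$.

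Thus the exponential cost of noise grows with the \emph{square} of the ambient dimension until $d$ reaches $\log N$, and then stops growing. Further coordinates have only a polynomial cost, although the typical length $\sigma\sqrt d$ of the noise may be far larger than the diameter of $S$. We are not aware of earlier matching bounds that describe this joint dependence.

The paper is arranged as follows. Section \ref{sec:back} collects notation and some classical tools. The model is presented in Section \ref{sec:model} and the estimator in Section \ref{sec:est}. Section \ref{sec:results} contains the theorems and their proofs, and Section \ref{sec:concl} some closing comments. A construction needed for the lower bounds is deferred to Section \ref{sec:aux}.

\section{Some notation and statistical background}\label{sec:back}

\noindent\textit{Notation}

The Euclidean norm is $|\cdot|$, and $B(x,r)$ is the closed ball. We write $\gamma_\sigma$ for the law $N(0,\sigma^2I_d)$, so that $Y_i$ has law $P*\gamma_\sigma$. For a signed measure $\nu$, $\|\nu\|_1$ is the total mass of $|\nu|$. The total variation distance between $P$ and $Q$ is $\|P-Q\|_1/2$. Note that $\|\nu*\gamma_\sigma\|_1$ is non-increasing in $\sigma$, and that
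\begin{equation}\label{shift}
\|(\delta_x-\delta_y)*\gamma_\sigma\|_1\le|x-y|/\sigma .
\end{equation}
Dividing by the normal density we also get, for $Z\sim\gamma_1$,
\begin{equation}\label{lr}
\|\nu*\gamma_\sigma\|_1=\E\Big|\int e^{\langle Z,x\rangle/\sigma-|x|^2/(2\sigma^2)}\,d\nu(x)\Big| .
\end{equation}
The letters $c$ and $C$ denote positive constants, which may change between occurrences. They never depend on $n$, $d$, $N$, $r_0$ or $\sigma$. The relation $A\asymp B$ means $cB\le A\le CB$.

\medskip
\noindent\textit{Minimum distance estimation}

Given densities $f_1,\ldots,f_J$ and a sample of size $n$ from a density $f$, let $\mathcal A$ be the family of sets $\{f_i>f_j\}$. The estimator of \citet{yat85} is the candidate $\hat f$ whose probabilities are uniformly closest on $\mathcal A$ to the empirical ones. It satisfies $\|\hat f-f\|_1\le3\min_j\|f_j-f\|_1+4\Delta$, where $\Delta$ is the largest deviation on $\mathcal A$ between empirical and true probabilities \citep[Ch.~6]{dev01}. By Hoeffding's inequality,
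\begin{equation}\label{yat}
\mathbb P\Big(\|\hat f-f\|_1>3\min_j\|f_j-f\|_1+4t\Big)\le2J^2e^{-2nt^2}.
\end{equation}

\noindent\textit{Matching moments}

The next bound is well known; see, e.g., \citet{wu20} and \citet{dos23}.

\begin{lemma}\label{lem:mom}
Let $P$ and $Q$ be probability measures on $B(0,R)$ with the same moments up to order $K$. If $R^2\le\sigma^2K/12$, the laws of samples of size $n$ from $P*\gamma_\sigma$ and $Q*\gamma_\sigma$ are at total variation distance at most $n2^{-K}$.
\end{lemma}
\begin{proof}
Put $\nu=P-Q$. From \eqref{lr} and the Cauchy--Schwarz inequality,
$$\|\nu*\gamma_\sigma\|_1^2\le\iint e^{\langle x,x'\rangle/\sigma^2}d\nu\, d\nu\le4\sum_{j>K}\frac{(R/\sigma)^{2j}}{j!}\le4\sum_{j>K}\Big(\frac e{12}\Big)^j\le4^{1-K}.$$
Total variation is subadditive over products.
\end{proof}

\section{The model and its dimension values}\label{sec:model}

Recall the definitions of the Minkowski dimension of $S$, the correlation dimension of $P$ and the pointwise dimension of $P$ at $x$. They are the respective limits, as $r\to0$, of
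$$\frac{\log N(S,r)}{\log(1/r)},\qquad \frac{\log\mathbb P(|X_1-X_2|<r)}{\log r},\qquad \frac{\log P(B(x,r))}{\log r},$$
where $N(S,r)$ is the covering number. The measure $P$ is \emph{Ahlfors $\alpha$-regular} if $P(B(x,r))/r^\alpha$ is bounded away from $0$ and $\infty$ for $x\in S$ and small $r$. In that case the three dimensions, as well as the Hausdorff dimension of $S$, are equal to $\alpha$.

\begin{definition}\label{def:class}
Fix an integer $m\ge1$ and numbers $\kappa\ge1$ and $0\le\eta\le1/10$. For $N\ge3$ and $r_0>0$, let $\cP$ be the class of probability measures $P$ with support $S\subset B(0,Nr_0)\subset\R^d$ that fulfil the following conditions.

(i) Standardness: $P(B(x,r))\ge N^{-1}(r/r_0)^m$ for all $x\in S$ and $0<r\le r_0$.

(ii) Scaling: there is $\alpha=\alpha(P)\in[0,m]$ such that the set $A_P$ of points $x\in S$ with
$$\kappa^{-1}(r/r_0)^\alpha\le\frac{P(B(x,r))}{P(B(x,r_0))}\le\kappa\,(r/r_0)^\alpha\quad\text{for all }0<r\le r_0$$
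has probability at least $1-\eta$.

We write $\cP^\circ$ for the subclass of those $P$ which are Ahlfors $\alpha(P)$-regular, with arbitrary constants.
\end{definition}

Condition (i) is the standardness assumption used in \citet{ccp24}. Condition (ii) is a quantitative form of the existence of the pointwise dimension. It implies that $\alpha(P)$ is the median of that dimension. The exceptional probability $\eta$ has the same purpose as the quantile which those authors use to summarize their pointwise estimates. If $\eta=0$, then $\cP=\cP^\circ$.

For example, let $S$ be a closed manifold of dimension $\alpha\le m$ and reach at least $4r_0$, carrying a density with bounded ratio between its maximum and its minimum. Then (i) and (ii) hold with $\eta=0$ and with $N$ of order $\mathrm{vol}(S)/r_0^\alpha$.

The upper bounds will be proved on $\cP$ and the lower bounds on $\cP^\circ$. So the results apply to all the above notions of dimension. Allowing randomized estimators, we define
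$$\mathcal R_n=\inf_{\hat\alpha}\sup_{P\in\cP}\E|\hat\alpha(Y_1,\ldots,Y_n)-\alpha(P)|,\qquad n^*(\vartheta)=\min\{n:\mathcal R_n\le\vartheta\}.$$

In all the proofs we rescale so that $r_0=1$, and we write $s=\min\{d,\log N\}\ge1$. Then $\Lambda=\sigma^2s^2$. A maximal separated set and (i) show that
\begin{equation}\label{cover}
S\text{ is covered by at most }N(2/r)^m\text{ balls of radius $r$ centred in $S$},\qquad 0<r\le1 .
\end{equation}

\section{An estimator of the dimension}\label{sec:est}

Let $b=1/(20m)$, and let $a\in(0,b]$ be a constant to be fixed in the proof of Theorem \ref{th:upper}. If $\sigma<r_0n^{-a}$, we first add independent normal noise to the data so that $\sigma=r_0n^{-a}$.

\medskip
\noindent\textbf{A minimum distance estimator.} Choose a set $\mathcal N\subset\cP$ of minimal cardinality such that every $P\in\cP$ satisfies $\|(P-P')*\gamma_\sigma\|_1\le n^{-b}$ for some $P'\in\mathcal N$. Let $\hat P*\gamma_\sigma$ be the Yatracos estimator among the laws $P'*\gamma_\sigma$, $P'\in\mathcal N$. We put
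$$\widehat{\dim}=\alpha(\hat P).$$
This estimator uses $\sigma$ and the parameters of the class. It shows what the data allow; we do not claim that it can be computed efficiently.

\section{Sample sizes and convergence rates}\label{sec:results}

\subsection{A dimension-free deconvolution inequality}

Fourier inversion in $\R^d$ produces constants that are exponential in $d$. The next result avoids them. It says that, for measures with small covering numbers, the law of the distance to any given point can be deconvolved as if the data were one-dimensional.

\begin{theorem}\label{th:ineq}
Let $P$ and $Q$ be probability measures on $\R^d$, and let $M\ge2$. Assume that, for each $\delta\in(0,1]$, the union of their supports is covered by at most $M\delta^{-m}$ balls of radius $\delta$. Then, for all $z\in\R^d$ and $\omega\in\R$,
$$\Big|\int\cos(\omega|x-z|)\,e^{-|x-z|^2}\,d(P-Q)(x)\Big|\le CMe^{\omega^2}\,\|(P-Q)*\gamma_1\|_1^{\,c},$$
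where $c$ and $C$ depend only on $m$.
\end{theorem}

\begin{proof}
Put $\nu=P-Q$ and $\eps=\|\nu*\gamma_1\|_1$. We may assume that $z=0$ and $0<\eps\le1$. Let $Z,Z'$ be independent standard normal vectors.

\smallskip
\noindent\textit{Step 1: a tail bound.} Define
$$w(y)=\int e^{|\langle y,x\rangle|-3|x|^2/32}\,d|\nu|(x).$$
We claim that
\begin{equation}\label{tail}
\mathbb P(w(Z)>H)\le10MH^{-1/13},\qquad H\ge1 .
\end{equation}
Let $F$ be the set of centres of a cover by at most $M$ unit balls. Write each point of the supports as $x=f+v$, with $f\in F$ and $|v|\le1$. The event $E$ that $|\langle Z,f\rangle|\le A|f|$ for all $f\in F$ has probability at least $1-2Me^{-A^2/2}$. Since $|x|^2\ge|f|^2/2-1$, on $E$ the exponent in $w(Z)$ is at most
$$A|f|-\tfrac3{64}|f|^2+|\langle Z,v\rangle|+\tfrac3{32}\le6A^2+|\langle Z,v\rangle|+\tfrac3{32}.$$
As $\E e^{|\langle Z,v\rangle|}\le2e^{1/2}$, we get $\E[w(Z)\mathbb I_E]\le8e^{6A^2}$. Markov's inequality with $A^2=\frac2{13}\log H$ gives \eqref{tail}.

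\smallskip
\noindent\textit{Step 2: analytic continuation.} For complex $\zeta$ with $|\zeta|\le1/4$, let
$$G(\zeta)=\int\exp\Big(\big\langle\tfrac12Z+\zeta Z',x\big\rangle-\tfrac12\big(\tfrac14+\zeta^2\big)|x|^2\Big)\,d\nu(x),$$
the inner product being extended bilinearly. By convexity of the exponential, $|G(\zeta)|\le(w(Z)+w(Z'))/2$. For real $\zeta$, formula \eqref{lr} gives $\E|G(\zeta)|=\|\nu*\gamma_t\|_1\le\eps$, where $t=(1/4+\zeta^2)^{-1/2}\ge1$.

Fix $H\ge1$ and let $E'=\{w(Z)\le H,\ w(Z')\le H\}$. For any random variable $\xi$ with $|\xi|\le1$, the function $\zeta\mapsto\E[\xi G(\zeta)\mathbb I_{E'}]$ is holomorphic. It is bounded by $H$ on the disc and by $\eps$ on the real diameter. By the two-constant theorem \citep[Sect.~4.3]{ran95}, its modulus at $i/8$ is at most $H^{1-\theta}\eps^\theta$. Here $\theta>0$ is the harmonic measure of the diameter in the upper half-disc, seen from $i/8$. A suitable choice of $\xi$ gives $\E[|G(i/8)|\mathbb I_{E'}]\le H\eps^\theta$. Taking $H=\eps^{-\theta/2}$ and using \eqref{tail},
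\begin{equation}\label{small}
\E\min\{1,|G(i/8)|\}\le21M\eps^{c_1},\qquad c_1=\theta/26 .
\end{equation}

\noindent\textit{Step 3: moment tensors.} Consider the random signed measure $\nu_Z$ and its moment tensors,
$$d\nu_Z(x)=e^{\langle Z,x\rangle/2-|x|^2/8}\,d\nu(x),\qquad T_j=\int x^{\otimes j}\,d\nu_Z(x).$$
Denote by $\|\cdot\|$ the Euclidean norm of tensors. Integration in $Z'$ yields
$$\Sigma:=\E\big[\,|G(i/8)|^2\mid Z\big]=\iint e^{\langle x,x'\rangle/64}\,d\nu_Z\,d\nu_Z=\sum_{j\ge0}\frac{\|T_j\|^2}{64^j\,j!}.$$
Now let $H\ge1$ be arbitrary again, and put $E_H=\{w(Z)\le H\}$. We have $|G(i/8)|\le w(Z)$, so \eqref{small} implies
\begin{equation}\label{Sigma}
\E[\Sigma\,\mathbb I_{E_H}]\le21H^2M\eps^{c_1}.
\end{equation}

\noindent\textit{Step 4: from norms to traces.} View $T_{2j}$ as an operator on $(\R^d)^{\otimes j}$. Its trace is $\int|x|^{2j}d\nu_Z$. Let $F$ now be the set of centres of a cover by at most $M\delta^{-m}$ balls of radius $\delta\le1$. Let $\Pi$ be the orthogonal projection onto the span of $\{f^{\otimes j}:f\in F\}$. Its rank is at most $M\delta^{-m}$, whatever the value of $j$. If $|x-f|\le\delta$, then $\|x^{\otimes j}-f^{\otimes j}\|\le\delta(2|x|+2)^j$. Splitting the trace into those of $\Pi T_{2j}$ and $(I-\Pi)T_{2j}$, we find
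$$\Big|\int|x|^{2j}d\nu_Z\Big|\le(M\delta^{-m})^{1/2}\|T_{2j}\|+\delta^2\int(2|x|+2)^{2j}\,d|\nu_Z| .$$
Multiply by $\omega^{2j}/(2j)!$ and sum over $j$. For the first term we use the Cauchy--Schwarz inequality, and for the second one $2|\omega||x|\le32\omega^2+|x|^2/32$. With $\psi(\omega)=\int\cos(\omega|x|)\,d\nu_Z$, this gives
$$|\psi(\omega)|\le e^{33\omega^2+1}\big[(M\delta^{-m}\Sigma)^{1/2}+\delta^2w(Z)\big].$$
Choose $\delta=\eps^{c_1/(2m)}$. By \eqref{Sigma}, $\E[|\psi(\omega)|\mathbb I_{E_H}]\le CHMe^{33\omega^2}\eps^{c}$. The same expectation is at most $H$, because $|\psi|\le w(Z)$. A geometric mean of these two bounds, with weight $1/528$ on the first, gives
\begin{equation}\label{psi}
\E[|\psi(\omega)|\mathbb I_{E_H}]\le CHMe^{\omega^2/16}\eps^{c_2},\qquad\omega\in\R,
\end{equation}
for some $c_2=c_2(m)>0$.

\smallskip
\noindent\textit{Step 5: averaging over $Z$.} Let $I_Z=\int\cos(\omega|x|)e^{-|x|^2}d\nu_Z$. The integral in the statement is $\E I_Z$. The variable $I_Z$ is the average of $\psi(\omega+u)$ over $u\sim N(0,2)$, so \eqref{psi} gives
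$$\E[|I_Z|\mathbb I_{E_H}]\le CHMe^{\omega^2/8}\eps^{c_2}.$$
By Minkowski's inequality, $(\E I_Z^2)^{1/2}\le\int e^{-|x|^2+|x|^2/8}d|\nu|\le2$. Hence, by \eqref{tail}, the complement of $E_H$ contributes at most $2(10MH^{-1/13})^{1/2}$. It remains to take $H=\eps^{-c_2/2}$.
\end{proof}

\begin{remark}
Some factor depending on $M$ is unavoidable. If $P=\delta_0$ and $Q$ is uniform on the unit sphere, then $\|(P-Q)*\gamma_1\|_1=O(d^{-1/2})$, while the laws of $|X|$ are $\delta_0$ and $\delta_1$.
\end{remark}

\subsection{The upper bound}

We first show that close noisy laws have close dimensions. In this subsection the constants depend only on $m$ and $\kappa$.

\begin{lemma}\label{lem:stab}
There are $\eta_0\in(0,1/10]$ and $C_0\ge1$ with the following property. Let $\eta\le\eta_0$, $r_0=1$ and $P,Q\in\cP$. Suppose that $\|(P-Q)*\gamma_\sigma\|_1\le e^{-\ell}$, and that $W=\sqrt\ell/\sigma$ satisfies
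$$W\ge C_0s,\qquad \ell\ge C_0\log(NW).$$
Then $|\alpha(P)-\alpha(Q)|\le C/\log W$.
\end{lemma}

\begin{proof}
Throughout the proof, $C_0$ is taken as large as needed.

\smallskip
\noindent\textit{Step 1: the kernels.} Let $q$ be the least even integer larger than $m$. Choose an even integer $J\le Cs$ such that
\begin{equation}\label{J}
(1+8\rho)^s\le(1+\rho^2/3)^{J/2}\quad\text{for all }\rho\ge1/4 .
\end{equation}
For $W^{-3/4}\le h\le W^{-1/2}$, put $t=\max\{\sigma,h\}$ and, with $\sinc\rho=\rho^{-1}\sin\rho$,
$$\varphi_h(\rho)=e^{-\rho^2/t^2}\sinc^q(\rho/h)\sinc^J(\rho),\qquad U^P_h(x)=\int\varphi_h(|x-y|)\,dP(y).$$
We have $1-\rho^2/6\le\sinc\rho$, $\sinc^2\rho\le(1+\rho^2/3)^{-1}$ and $Jh^2\le Cs/W\le1$. Therefore
\begin{equation}\label{kernel}
c\,\mathbb I_{\{\rho\le h\}}\le\varphi_h(\rho)\le C(1+\rho/h)^{-q}(1+\rho^2/3)^{-J/2}.
\end{equation}

The product of the sinc factors is an average of functions $\cos(\omega\rho)$ with $|\omega|\le q/h+J$. If $t=\sigma$, then $t|\omega|\le\sqrt\ell\,(qW^{-1/4}+Cs/W)$. If $t=h$, then $t|\omega|\le q+C\sqrt s\le C\sqrt{\ell/C_0}$. In both cases $t^2\omega^2/\ell$ is as small as we wish. Apply Theorem \ref{th:ineq} after dividing all lengths by $t$. Since $t\ge\sigma\ge1/W$, \eqref{cover} allows us to take $M=2^{m+1}NW^m$. We obtain
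$$\sup_x|U^P_h(x)-U^Q_h(x)|\le CNW^me^{-c\ell}.$$
On the support of $P$, standardness and \eqref{kernel} give $U^P_h\ge cN^{-1}W^{-m}$, and likewise for $Q$. It follows that
\begin{equation}\label{transfer}
\tfrac12U^P_h\le U^Q_h\le2U^P_h\quad\text{on the union of the two supports.}
\end{equation}

\noindent\textit{Step 2: a covering estimate.} Let $d\lambda_h(x)=\mathbb I_{A_P}(x)\,dP(x)/P(B(x,h))$. We claim that, for all $y\in\R^d$ and $\Delta\ge0$,
\begin{equation}\label{schur}
\int_{|x-y|\ge\Delta}\varphi_h(|x-y|)\,d\lambda_h(x)\le\frac{C_1h}{h+\Delta}.
\end{equation}
If $h\le\rho\le1/2$ and $x\in A_P\cap B(y,\rho)$, then
$$P(B(y,\rho))\le P(B(x,2\rho))\le\kappa^2(2\rho/h)^mP(B(x,h)).$$
So $\lambda_h(B(y,\rho))\le C(\rho/h)^m$ in this range.

Now let $\rho>1/2$. The integral of $1/P(B(x,1))$ over $B(y,\rho)$, with respect to $P$, is at most $N$ by standardness. It is also at most $(1+4\rho)^d$, since $B(y,\rho)$ is covered by that many balls of radius $1/2$ and each contributes at most $1$. The smaller of the two bounds does not exceed $(1+4\rho)^s$. On $A_P$ we have $P(B(x,h))\ge\kappa^{-1}h^mP(B(x,1))$, whence $\lambda_h(B(y,\rho))\le C(\rho/h)^m(1+4\rho)^s$.

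By \eqref{J} and \eqref{kernel}, a shell $\rho\le|x-y|\le2\rho$ with $\rho\ge h$ contributes at most $Ch/\rho$ to the integral in \eqref{schur}. The ball $B(y,h)$ contributes at most $C$. Summing over dyadic shells proves the claim. The same bound holds for $Q$.

\smallskip
\noindent\textit{Step 3: two nearby good points.} Let $h_0=W^{-3/4}$, $h_1=W^{-2/3}$ and $h_2=W^{-1/2}$. Define
$$G_P=\big\{x\in A_P:\ U^P_{h_i}(x)\le(2C_1/\eta_0)P(B(x,h_i))\ \text{for }i=1,2\big\},$$
and $G_Q$ in the same way. By Fubini's theorem and \eqref{schur}, $\int U^P_hd\lambda_h\le C_1$. So Markov's inequality gives $P(G_P)\ge1-2\eta_0$, and similarly $Q(G_Q)\ge1-2\eta_0$.

Suppose that $|x-x'|>h_1/2$ for all $x\in G_P$ and $x'\in G_Q$. Then \eqref{kernel}, \eqref{transfer} and \eqref{schur} yield
$$c\,P(G_P)\le\int_{G_P}U^Q_{h_0}\,d\lambda_{h_0}=\int\!\int_{G_P}\varphi_{h_0}(|x-y|)\,d\lambda_{h_0}(x)\,dQ(y)\le C_1\Big(2\eta_0+\frac{2h_0}{h_1}\Big).$$
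Neither $c$ nor $C_1$ depends on $\eta_0$, and $h_0/h_1=W^{-1/12}$. This is a contradiction for small $\eta_0$ and large $C_0$. Hence there are $x\in G_P$ and $x'\in G_Q$ with $|x-x'|\le h_1/2$.

\smallskip
\noindent\textit{Step 4: conclusion.} For $i=1,2$ we have $B(x,h_i/2)\subset B(x',h_i)$. Therefore
$$P(B(x,h_i))\le CP(B(x',h_i))\le CU^P_{h_i}(x')\le CU^Q_{h_i}(x')\le CQ(B(x',h_i)).$$
By symmetry, $P(B(x,h_i))\asymp Q(B(x',h_i))$. Divide the relation for $i=2$ by that for $i=1$, and use the scaling condition. We get $(h_2/h_1)^{\alpha(P)-\alpha(Q)}\asymp1$, where $h_2/h_1=W^{1/6}$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $\eta\le\eta_0(m,\kappa)$. There is $C=C(m,\kappa)$ such that, for all $d\ge1$, $N\ge3$, $r_0>0$, $\sigma>0$ and $P\in\cP$, the condition $\log n\ge C(\log(Nd)+\Lambda)$ implies
$$|\widehat{\dim}-\alpha(P)|\le\frac{C}{\log\min\{n,\ r_0\sqrt{\log n}/\sigma\}}$$
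with probability at least $1-e^{-\sqrt n}$.
\end{theorem}

\begin{proof}
Take $a=b/(8C_0)$ in the definition of the estimator. For large $C$, the hypothesis makes $n$ as large as needed and gives $Nd\le n^{a}$. From now on $\sigma\ge n^{-a}$ is the noise level after the preliminary step of Section \ref{sec:est}.

Let $\delta=n^{-b}\min\{\sigma,1\}/6$ and $M=\lceil N(2/\delta)^m\rceil\le CNn^{1/10}$. Using \eqref{cover}, move the mass of $P$ to at most $M$ points, by distances at most $\delta$. Move these points to a fixed $\delta$-net of $B(0,N)$ with at most $(3N/\delta)^d$ elements. Finally, round their weights to multiples of $1/\lceil M/\delta\rceil$. By \eqref{shift}, the noisy law changes by at most $2\delta/\sigma+\delta\le n^{-b}/2$ in the norm $\|\cdot\|_1$. Selecting one member of $\cP$ for each discrete measure that arises, we see that
$$\log|\mathcal N|\le CMd\log(N/\delta)\le n^{1/4}.$$
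Then \eqref{yat}, with $t=n^{-b}$, gives
$$\|(\hat P-P)*\gamma_\sigma\|_1\le7n^{-b}\le n^{-b/2}$$
with probability at least $1-e^{-\sqrt n}$.

We apply Lemma \ref{lem:stab} with $\ell=\frac b2\log n$. Since $W\le n^a\sqrt\ell$, we have $\log(NW)\le4a\log n=\ell/C_0$. If no noise was added, then $W^2\ge bCs^2/2$ by hypothesis. Otherwise $W\ge n^a\ge C_0\log n\ge C_0s$. So the lemma applies. In both cases $\log W$ is at least a constant multiple of the denominator in the statement.
\end{proof}

\begin{remark}
Suppose that $\alpha(P)$ is known to be an integer. After enlarging the constant in the condition on $n$, the error bound is less than $1/2$. Then rounding $\widehat{\dim}$ recovers the dimension exactly, and in particular decides whether $\alpha(P)<d$, with probability at least $1-e^{-\sqrt n}$.
\end{remark}

\subsection{The lower bounds}

We say that two values $\alpha$ and $\alpha'$ are \emph{confounded} at sample size $n$ if there are two prior distributions on $\cP^\circ$, carried by measures of dimension $\alpha$ and $\alpha'$ respectively, under which the laws of $(Y_1,\ldots,Y_n)$ are at total variation distance at most $1/2$. In that case the two error probabilities of any test add up to at least $1/2$. By Le Cam's inequality \citep[Ch.~2]{tsy09}, the minimax risk over $\cP^\circ$ is then at least $|\alpha-\alpha'|/4$.

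We need a supply of regular measures. For $\beta\in(0,1]$, consider the natural measure on the two-piece Cantor set in $[0,1]$ with ratio $2^{-1/\beta}$; for $\beta=0$, take a point mass. It gives mass between $r^\beta/2$ and $6r^\beta$ to the balls of radius $r\le1$ centred on its support. Let $\pi_\alpha$ be the product of $m$ copies with $\beta=\alpha/m$. Then $\pi_\alpha(B(x,r))\asymp r^\alpha$ for such balls, with constants depending only on $m$.

The next lemma is proved in Section \ref{sec:aux}.

\begin{lemma}\label{lem:design}
Let $k$ be a positive multiple of $m$ with $2k\le d$, and let $K\ge k$ be an integer. There are an integer $p\le(CK/k)^k$, a radius $R\in[2,CK/k]$ and probability measures $P_\alpha$, $\alpha\in[0,m]$, on the sphere $\{|x|=R\}$ of $\R^d$, with the following properties.

(a) All the $P_\alpha$ have the same moments up to order $K$.

(b) $P_\alpha(B(x,r))\asymp r^\alpha/p$ for $x$ in the support of $P_\alpha$ and $0<r\le1$.

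The constants depend only on $m$.
\end{lemma}

With $\Lambda$ as in \eqref{main}, put
$$\Lambda_0=\frac{\sigma^2}{r_0^2}\min\Big\{d,\ \frac{\log N}{\log(e+\Lambda/\log N)}\Big\}^2\ \ge\ \frac{\Lambda}{\log^2(e+\Lambda/\log N)} .$$

\begin{theorem}\label{th:lower}
There is $\kappa_0(m)$ such that the following holds for $\kappa\ge\kappa_0(m)$, with constants $c,C$ depending only on $m$ and $\eta$. Assume that $d\ge2m$, $N\ge C$ and $\sigma\le r_0N^c$. Then any two distinct values $\alpha,\alpha'\in[0,m]$ are confounded in each of these cases:

(a) $n\le N^{1/7}$;

(b) $n\le c(\sigma/r_0)^2\sqrt d$;

(c) $\log n\le c(\log N+\Lambda_0)$;

(d) $\eta>0$ and $\log n\le c(\log N+\Lambda)$.

\noindent Moreover,

(e) if $n\ge3$ and $W=r_0\sqrt{\log n}/\sigma\ge2$, the values $1$ and $1-1/(2\log W)$ are confounded.
\end{theorem}

\begin{proof}
(a) Let $p=\lfloor N^{1/3}\rfloor$. Place $p$ cubes of side $p$ along an axis of $\R^m\subset\R^d$, with gaps of length $2p$. Choose independently a uniform point in each cube. Let $P$ give mass $1/p$ to the translate of $\pi_\alpha$ by each of these points. Then $P\in\cP^\circ$.

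With probability at least $1-n^2/(2p)$, the $X_i$ come from different translates. Given distinct labels, they are independent under the prior. Each of them is within total variation distance $m/p$ of the uniform law on its cube. So the sample laws for $\alpha$ and $\alpha'$ are at distance at most $n^2/(2p)+2nm/p\le1/2$.

\smallskip
(b) Let $P$ be the image of $\pi_\alpha$ under a uniformly distributed linear isometry $U:\R^m\to\R^d$. Write $X_i=UV_i$ and condition on the $V_i$. If $U'$ is an independent copy of $U$, the $\chi^2$ divergence of the sample law from $\gamma_\sigma^{\otimes n}$ is
$$\E\exp\Big(\sigma^{-2}\sum_{i=1}^n\langle UV_i,U'V_i\rangle\Big)-1\le\exp\Big(\frac{n^2m^2}{2d\sigma^4}\Big)-1 .$$
Here we used Jensen's inequality, $|V_i|^2\le m$, and the bound $\E e^{t\theta_1}\le e^{t^2/(2d)}$ for a coordinate $\theta_1$ of a uniform unit vector. For small $c$, both sample laws are therefore within distance $1/4$ of $\gamma_\sigma^{\otimes n}$.

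\smallskip
(c) We choose small constants $c_1$ and $c_2$, then a large $C_3$, and finally $c$ and $C$. If $\Lambda_0\le C_3\log N$, part (a) applies. So assume that $\Lambda_0>C_3\log N$.

Let $A=e+\Lambda/\log N$, and let $k$ be the largest multiple of $m$ not exceeding $\min\{d/2,\ c_1\log N/\log A\}$. Since $A\le e+N^{2c}\log N$, we have $k\ge m$. Put $K=\lfloor c_2\sigma^2k^2\rfloor$. Then $K\asymp\Lambda_0$, and $k\le K\le A\log N$.

Consider the measures of Lemma \ref{lem:design}. For small $c_2$, their radius satisfies $R^2\le CK^2/k^2\le\sigma^2K/12$. Also $R\le N$. The function $x\mapsto x\log(T/x)$ increases on $(0,T/e]$, so
$$\log p\le k\log\frac{CA\log N}{k}\le c_1\log N\ \frac{\log(CA\log A/c_1)}{\log A}\le\frac{\log N}4$$
for small $c_1$. Hence $P_\alpha$ and $P_{\alpha'}$ belong to $\cP^\circ$. Since $n\le2^{K-1}$ for small $c$, Lemma \ref{lem:mom} concludes the proof of (c).

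\smallskip
(d) The idea is to match only about $s$ moments with Lemma \ref{lem:design}, which costs $e^{O(s)}$ pieces. All further moments are matched by adding a small amount of dilated copies.

As before, we may assume that $\Lambda>C_3\log N$. Let $k$ be the largest multiple of $m$ not exceeding $\min\{d/2,c_1\log N\}$, and let $K=\lfloor c_2\sigma^2k^2\rfloor$. Then $K\asymp\Lambda$ and $K\ge2k$. Apply Lemma \ref{lem:design} with $k$ in the place of $K$. The resulting measures $P_\alpha$ and $P_{\alpha'}$ share their moments up to order $k$. They have $2\le R\le C$ and, for small $c_1$, $p\le N^{1/4}$.

Let $u=8e/\eta$ and $T=uK/k$. Consider a polynomial $g(t)=\sum_{k<j\le K}g_jt^j$ with $\max_{[-T,T]}|g|=1$. Bernstein's lemma \citep[Sect.~5.5]{ran95} gives, for complex $z$,
$$|g(z)|\le\Big(|z|/T+\sqrt{1+|z|^2/T^2}\Big)^K\le e^{K|z|/T}.$$
So $|g|\le e^k$ on the circle $|z|=u$. The maximum principle for $g(z)/z^k$ then shows that $|g(t)|\le(2e/u)^k\le\eta/4$ for $|t|\le2$. In particular,
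$$|g(1)|\le\frac\eta4\max_{2\le|t|\le T}|g(t)| .$$
By the separation theorem, the vector $(1,\ldots,1)\in\R^{K-k}$ lies in $\eta/4$ times the convex hull of the vectors $\pm(t^j)_{k<j\le K}$, $2\le|t|\le T$. Carath\'eodory's theorem provides numbers $t_i,a_i$, $i=1,\ldots,K$, such that
$$2\le|t_i|\le T,\qquad\sum_i|a_i|\le\frac\eta4,\qquad\sum_ia_it_i^{\,j}=1\quad(k<j\le K).$$

Write $P_\alpha^t$ for the image of $P_\alpha$ under $x\mapsto tx$, and put $w_0=\eta/(4K)$. Let $P$ be the normalization of
$$P_\alpha+\sum_{i=1}^K\Big[(a_i^-+w_0)P_\alpha^{t_i}+(a_i^++w_0)P_{\alpha'}^{t_i}\Big].$$
Define $Q$ by exchanging $\alpha$ and $\alpha'$. The normalizing constant is the same for both, and it is at most $1+\eta$. Up to this constant, a moment of order $j$ of $P-Q$ is $1-\sum_ia_it_i^j$ times the same moment of $P_\alpha-P_{\alpha'}$. So it vanishes for every $j\le K$. The supports lie in $B(0,TR)$, and $(TR)^2\le\sigma^2K/12$ for small $c_2$. As $n\le2^{K-2}$ for small $c$, Lemma \ref{lem:mom} shows that the sample laws are at distance at most $1/4$.

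The dilated copies are at distance at least $2$ from the support of $P_\alpha$. So the scaling condition holds on that support, which has probability at least $1-\eta$. At every point of the support of $P$, and for $r\le1$,
\begin{equation}\label{std}
P(B(x,r))\ge\frac{c\,w_0}{p\,T^m}\,r^m\ge N^{-1/2}r^m,
\end{equation}
because $K\le N^{2c}\log^2N$. Similarly $TR\le N/2$. Thus $P\in\cP$, and likewise $Q\in\cP$.

It remains to pass to $\cP^\circ$. For small $\delta>0$, take a maximal $\delta$-separated subset of the support of the dilated part of $P$. Replace the mass of that part in each Voronoi cell by a similar copy of $\pi_\alpha$ of the same mass. We take this copy to contain the centre of the cell and to have diameter $\delta/4$ (a single point if $\alpha=0$). Each cell has mass at least $N^{-1/2}(\delta/3)^m$, and no mass moves by more than $5\delta/4$. The first fact, for $r\le4\delta$, and the second, for $r>4\delta$, show that \eqref{std} persists up to a constant factor. The new measure is a finite mixture of Ahlfors $\alpha$-regular measures, so it belongs to $\cP^\circ$. Do the same for $Q$, with $\pi_{\alpha'}$. By \eqref{shift}, the sample laws are at distance at most $1/2$ when $\delta$ is small enough.

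\smallskip
(e) Let $R=\max\{1,\sigma^2\}$ and $K=\lceil20RW^2\rceil$. Then $K\ge20\log n$ and $R^2\le\sigma^2K/12$. Divide the circle of radius $R$ centred at the origin into $K+1$ equal arcs, of length $\tau\in[cW^{-2},1]$. Let $Q_\beta$ put on each arc a copy, of mass $1/(K+1)$, of the Cantor measure of dimension $\beta$. By rotational symmetry, all the $Q_\beta$ have the same moments up to order $K$. For $x$ in the support,
$$KQ_\beta(B(x,r))\asymp(r/\tau)^\beta\quad(r\le\tau),\qquad KQ_\beta(B(x,r))\asymp r/\tau\quad(\tau\le r\le1).$$
If $0\le1-\beta\le1/(2\log W)$, then $\tau^{\beta-1}\le C$. So the scaling condition holds everywhere on the support, with exponent $\beta$ and an absolute constant. Also $Q_\beta(B(x,r))\ge cr/R\ge r/N$. Hence $Q_\beta\in\cP^\circ$, and Lemma \ref{lem:mom} applies.
\end{proof}

\begin{remark}
Duality between moment matching and polynomial approximation is a familiar source of lower bounds; see \citet{lep99}. Its role in (d) is to cancel about $\Lambda$ moments with a number of pieces that is only polynomial in $\Lambda$ and exponential in $s$.
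\end{remark}

\subsection{The order of the sample size and of the minimax risk}

\begin{theorem}\label{th:main}
Fix $m\ge1$, $\kappa\ge\kappa_0(1)$, $0\le\eta\le\eta_0(m,\kappa)$ and $0<\vartheta<1/4$. All the constants below depend only on these four numbers. Assume that $d\ge2$, $N\ge C$ and $0<\sigma\le r_0N^c$. In (a) and (b), assume also that either $d\le N$ or $\sigma\ge r_0d^{-1/5}$.

(a) If $\eta>0$, then
$$\log n^*(\vartheta)\asymp\log(Nd)+\frac{\sigma^2}{r_0^2}\min\{d,\log N\}^2 .$$

(b) If $\eta=0$, then $c(\log(Nd)+\Lambda_0)\le\log n^*(\vartheta)\le C(\log(Nd)+\Lambda)$.

(c) If $\log n\ge C(\log(Nd)+\Lambda)$ and $\sigma\ge r_0/n$, then
$$\mathcal R_n\asymp\frac1{\log(r_0\sqrt{\log n}/\sigma)} .$$

The same statements hold with $\cP^\circ$ in the place of $\cP$.
\end{theorem}

\begin{proof}
Suppose that $\log n\ge C'(\log(Nd)+\Lambda)$. Then $n\ge e^{C'}$ and $\sqrt{\log n}/\sigma\ge\sqrt{C'}$. Since $\widehat{\dim}\in[0,m]$, Theorem \ref{th:upper} gives $\mathcal R_n\le\vartheta$ for large $C'$. It also gives the upper bound in (c), because $\sqrt{\log n}/\sigma\le n^2$ there.

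The classes increase with $m$, so we may apply Theorem \ref{th:lower} with $m=1$, $\alpha=0$ and $\alpha'=1$. Its parts (d) and (c) give $\log n^*\ge c(\log N+\Lambda)$ for $\eta>0$, and $\log n^*\ge c(\log N+\Lambda_0)$ for $\eta=0$. This accounts for $\log d$ if $d\le N$. If $\sigma\ge d^{-1/5}$, its part (b) gives $n^*\ge cd^{1/10}$, and again $\log d\le C\log n^*$. Finally, its part (e) gives the lower bound in (c).
\end{proof}

\begin{remark}
Let $2\le d\le N$, and let $\eta$ be zero or positive. Since $\Lambda_0/\log N$ is bounded exactly when $\Lambda/\log N$ is, a sample size polynomial in $N$ suffices if and only if
$$\frac\sigma{r_0}=O\Big(\frac{\sqrt{\log N}}{\min\{d,\log N\}}\Big).$$
(For $\sigma>r_0N^c$, use that $n^*$ is non-decreasing in $\sigma$.) The two bounds in (b) also have the same order whenever $d\log(e+\Lambda/\log N)\le\log N$.
\end{remark}

\begin{remark}
In the setting of (a), the transition is abrupt when both $d$ and $N$ are large. The risk is at least $1/4$ for $\log n\le c(\log(Nd)+\Lambda)$. Once $\log n$ is a constant times larger, Theorem \ref{th:upper} bounds it by $C/\log\min\{d,\log N\}$. At the other extreme, if the class and $\sigma$ are fixed and $n\to\infty$, part (c) gives the minimax rate $1/\log\log n$.
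\end{remark}

\section{Conclusions}\label{sec:concl}

Under the assumptions of Theorem \ref{th:main}(a), we have determined the sample size needed to estimate a dimension value under Gaussian noise, up to a constant factor in its logarithm. The price of the noise is governed by the ratio $\sigma/r_0$ and by the smaller of $d$ and $\log N$. The total length $\sigma\sqrt d$ of the noise, which determines when the plain estimators return the ambient dimension, is not the relevant limit for the problem itself.

Three questions are not settled here. For $\eta=0$, the bounds on $\log n^*$ may differ by the factor $\log^2(e+\Lambda/\log N)$. The noise variance has been assumed known. Finally, our estimator searches over a very large family, and we do not know whether its sample size can be attained by a fast algorithm.

\section{An auxiliary result: regular measures with common moments}\label{sec:aux}

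The construction below places the same small set around each node of a lattice rule on a torus. The averaging argument that selects the rule is classical in numerical integration \citep{slo94}. We also need the nodes to be well separated, so we give the details.

\begin{proof}[Proof of Lemma \ref{lem:design}]
Let $c_0=10^{-3}$ and $\delta=c_0k^{3/2}/K$. We first find a subgroup $\Gamma$ of $(\R/\mathbb Z)^k$, of order $p\le(CK/k)^k$, with two properties:

\begin{itemize}
\item[] (1) no character $\theta\mapsto e^{2\pi i\langle\xi,\theta\rangle}$, with $\xi\in\mathbb Z^k$ and $0<\sum_j|\xi_j|\le K$, is trivial on $\Gamma$;
\item[] (2) distinct points of $\Gamma$ are at flat distance at least $\delta$.
\end{itemize}

For $k=1$, take the multiples of $1/(K+1)$. For $k\ge2$, the number of $\xi$ with $\sum_j|\xi_j|\le K$ is at most $2^k\binom{K+k}k\le L:=(11K/k)^k$. Choose a prime $p\in(4L,8L]$. Note that $p>K$ and $p>484$. Let $z$ be uniform on $\{0,\ldots,p-1\}^k$, and let $\Gamma$ be generated by $z/p$.

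Each $\xi$ in (1) is orthogonal to $z$ modulo $p$ with probability $1/p$. So (1) fails with probability at most $1/4$. For $0<j<p$, the point $jz/p$ is uniform on the grid of mesh $1/p$. The unit ball of $\R^k$ has volume at most $(5/\sqrt k)^k$. Hence the probability that one of these points lies within distance $\delta$ of the origin is at most
$$p\Big(\frac{5\delta}{\sqrt k}+\frac5{2p}\Big)^k\le p\Big(\frac{10c_0k}K\Big)^k+p\Big(\frac5p\Big)^k\le8(110c_0)^k+\frac{25}p<\frac14 .$$
So some $z$ gives a group of order $p$ with both properties.

Let $R=4K/(c_0k)$, and define a map into the sphere of radius $R$ of $\mathbb C^k\subset\R^d$ by
$$\Phi(\theta)=Rk^{-1/2}\big(e^{2\pi i\theta_1},\ldots,e^{2\pi i\theta_k}\big).$$
It multiplies flat distances by a factor between $4R/\sqrt k$ and $2\pi R/\sqrt k$. In particular, the points of $\Phi(\Gamma)$ are at least $16$ apart.

For $v\in[0,1]^m$, let $\iota(v)\in\R^k$ be obtained by repeating $k/m$ times each coordinate of $v/R$. For each $g\in\Gamma$, the map $v\mapsto\Phi(g+\iota(v))$ is bi-Lipschitz, with constants $4/\sqrt m$ and $2\pi/\sqrt m$. Its image lies within distance $2\pi$ of $\Phi(g)$. So different images are more than $1$ apart.

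Let $P_\alpha$ be the law of $\Phi(g+\iota(V))$, where $g$ is uniform on $\Gamma$ and $V\sim\pi_\alpha$ is independent of $g$. Property (b) follows from the regularity of $\pi_\alpha$. For (a), note that a polynomial of degree at most $K$, composed with $\Phi$, is a trigonometric polynomial whose frequencies satisfy $\sum_j|\xi_j|\le K$. By (1), its average over any coset of $\Gamma$ is its constant term. So its integral with respect to $P_\alpha$ does not depend on $\alpha$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Cholaquidis et~al.(2024)]{ccp24} Cholaquidis, A., Cuevas, A. and Pateiro-L\'opez, B. (2024). On consistent estimation of dimension values. arXiv:2412.13898.

\bibitem[Dedecker and Michel(2013)]{ded13} Dedecker, J. and Michel, B. (2013). Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. \textit{J. Multivariate Anal.} 122, 278--291.

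\bibitem[Devroye and Lugosi(2001)]{dev01} Devroye, L. and Lugosi, G. (2001). \textit{Combinatorial Methods in Density Estimation}. Springer.

\bibitem[Doss et~al.(2023)]{dos23} Doss, N., Wu, Y., Yang, P. and Zhou, H.~H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. \textit{Ann. Statist.} 51, 62--95.

\bibitem[Fefferman et~al.(2023)]{fef23} Fefferman, C., Ivanov, S., Lassas, M. and Narayanan, H. (2023). Fitting a manifold to data in the presence of large noise. arXiv:2312.10598.

\bibitem[Genovese et~al.(2012)]{gen12} Genovese, C.~R., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2012). Manifold estimation and singular deconvolution under Hausdorff loss. \textit{Ann. Statist.} 40, 941--963.

\bibitem[Kim et~al.(2019)]{kim19} Kim, J., Rinaldo, A. and Wasserman, L. (2019). Minimax rates for estimating the dimension of a manifold. \textit{J. Comput. Geom.} 10, 42--95.

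\bibitem[Koltchinskii(2000)]{kol00} Koltchinskii, V.~I. (2000). Empirical geometry of multivariate data: a deconvolution approach. \textit{Ann. Statist.} 28, 591--629.

\bibitem[Lepski et~al.(1999)]{lep99} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \textit{Probab. Theory Related Fields} 113, 221--253.

\bibitem[Little et~al.(2017)]{lit17} Little, A.~V., Maggioni, M. and Rosasco, L. (2017). Multiscale geometric methods for data sets I: Multiscale SVD, noise and curvature. \textit{Appl. Comput. Harmon. Anal.} 43, 504--567.

\bibitem[Ong et~al.(2026)]{ong26} Ong, E.-J., Bobrowski, O., Reinert, G. and Skraba, P. (2026). A universal nearest-neighbor estimator for intrinsic dimensionality. arXiv:2603.10493.

\bibitem[Qiao et~al.(2022)]{qia22} Qiao, M., Guruganesh, G., Rawat, A.~S., Dubey, A. and Zaheer, M. (2022). A Fourier approach to mixture learning. \textit{Advances in Neural Information Processing Systems} 35.

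\bibitem[Ransford(1995)]{ran95} Ransford, T. (1995). \textit{Potential Theory in the Complex Plane}. Cambridge University Press.

\bibitem[Regev and Vijayaraghavan(2017)]{reg17} Regev, O. and Vijayaraghavan, A. (2017). On learning mixtures of well-separated Gaussians. \textit{Proc. 58th IEEE Symposium on Foundations of Computer Science}, 85--96.

\bibitem[Sloan and Joe(1994)]{slo94} Sloan, I.~H. and Joe, S. (1994). \textit{Lattice Methods for Multiple Integration}. Oxford University Press.

\bibitem[Smith(1992)]{smi92} Smith, R.~L. (1992). Estimating dimension in noisy chaotic time series. \textit{J. Roy. Statist. Soc. Ser. B} 54, 329--351.

\bibitem[Tsybakov(2009)]{tsy09} Tsybakov, A.~B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Wu and Yang(2020)]{wu20} Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \textit{Ann. Statist.} 48, 1981--2007.

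\bibitem[Yatracos(1985)]{yat85} Yatracos, Y.~G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \textit{Ann. Statist.} 13, 768--774.

\end{thebibliography}

\end{document}
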